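# Private Federated Conformal Prediction on Overlapping Groups: One Round Pays for Every Atom, and Two Rounds Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction can calibrate a model on $d$ overlapping groups in one round, by having each client summarize its scores on every *atom*, that is, on every pattern of group memberships. The number $N$ of atoms can be exponential in $d$, and the summaries are not private. We determine what is achievable when the messages must be $(\varepsilon,\delta)$-differentially private. Consider $K$ heterogeneous clients with $m$ records each, and predictors whose pinball risk is close to that of population quantile regression on the groups. For every group family and all sufficiently large $n=Km$, the minimax group coverage error is, up to logarithmic factors,

$$\frac1{\sqrt n}+\frac{\sqrt N}{\varepsilon m\sqrt K}\ \text{ with one round},\qquad \frac1{\sqrt n}+\frac{\gamma_2}{\varepsilon m\sqrt K}\ \text{ with two or more rounds}.$$

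Here $\gamma_2\le\sqrt d$ is the factorization norm of the group-membership matrix. Thus stratification by atoms is optimal for one-shot private calibration, a second round removes the dependence on atoms, and further rounds do not improve the rate. When $n\le N$, the one-shot error stays at the single-client level $m^{-1/2}$, up to polynomial factors in $d$, whatever the number of clients. The guarantees are distribution-free.

## 1 Introduction

*Conformal prediction* (CP) uses held-out data to turn a trained model into a set predictor with a prescribed coverage level (Vovk et al., 2005). These data are often held by several institutions that cannot share them. *Federated conformal prediction* (FCP) calibrates the model from messages sent to a server, and targets marginal coverage (Lu et al., 2023; Humbert et al., 2023). Differentially private marginal calibration was studied by Angelopoulos et al. (2022) and Humbert et al. (2023).

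Marginal coverage can hide poor coverage of subpopulations. With centralized data, coverage on overlapping groups is obtained by quantile regression on the group indicators, as in Jung et al. (2023) and in CondCP (Gibbs et al., 2025). Sample-conditional analyses were given by Duchi (2025) and Bairaktari et al. (2025).

Wen, Simeone and Xing (2026) brought this approach to federated data. Their protocol, GC-FCP, sends one quantile sketch for each atom of the group family. It is efficient when there are few atoms, it assumes a trusted server, and its authors leave private sketches open. This raises two questions. How accurately can overlapping groups be calibrated without trusting the server? And does the dependence on atoms belong to the method or to the problem?

Work on private learning does not settle these questions. With one record per client, non-interactive protocols can need exponentially many samples (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019). For convex linear models, Dagan and Feldman (2020) prove a lower bound exponential in a small power of the dimension. Edmonds et al. (2020) characterize non-interactive query release and agnostic learning through factorization norms. With many records per client, optimal rates are known for convex optimization (Lowy and Razaviyayn, 2023; Gao et al., 2024) and nonparametric regression (Cai et al., 2024). Auddy et al. (2026) study interaction in vertically partitioned regression. To our knowledge, no minimax rate was known for group-conditional calibration with an untrusted server.

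Our contributions are as follows.

- We show that, **for every group family, the privacy cost of one-shot calibration is $\sqrt N$**, up to logarithmic factors. The lower bound allows arbitrary messages and arbitrary randomized thresholds.
- We show that adding clients does not improve the one-shot rate until the total sample size reaches the number of atoms, up to polynomial factors in $d$. With very many atoms, a protocol that is valid on average must also over-cover on average.
- We develop a **two-round** protocol whose privacy cost is $\gamma_2$ instead of $\sqrt N$. From a coarse private summary, it builds at most $2d$ predictors, some mixture of which has exact coverage on all groups. The second round estimates that mixture.
- We prove that no number of rounds improves on this protocol by more than logarithmic factors, again for every group family.

## 2 Problem Setting

There are $K$ clients and one server. Client $k$ holds $m\ge2$ i.i.d. records from an arbitrary distribution $\mathrm P_k$, independently of the other clients. We write $n=Km$. Test data follow the mixture $\mathrm P=\frac1K\sum_k\mathrm P_k$. The score $S=s(X,Y)$ takes values in $(0,1]$. We fix $\alpha\in(0,1/2]$ and put $q=1-\alpha$.

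Let $\mathcal G$ be a family of $d\ge2$ groups that includes the whole covariate space $\mathcal X$. Define $\Phi(x)=(\mathbf 1\{x\in G\})_{G\in\mathcal G}$. The *atoms* are the nonempty level sets of $\Phi$. We denote their collection by $\mathcal A$, their number by $N$, and the value of $\Phi$ on atom $A$ by $\Phi_A$. We identify a record with the pair $(A,S)$, whose distribution is unrestricted.

**Coverage error.** A *rule* $T$ assigns to each $x$ a threshold $T(x)\in[0,1]$, possibly randomized at test time. Its prediction set is $\{y:s(x,y)\le T(x)\}$. For a fixed rule, define

$$\Psi(T)=\mathbb E\big[\Phi(X)(\mathbf 1\{S\le T(X)\}-q)\big],$$

$$\operatorname{Err}(T)=\|\Psi(T)\|_\infty=\max_{G\in\mathcal G}\ \mathrm P(G)\,\big|\mathbb P(S\le T(X)\mid X\in G)-q\big|.$$

**Efficiency.** Coverage alone is easy to obtain. The *coin rule*, which uses threshold $1$ with probability $q$ and threshold $0$ otherwise, has zero error. We therefore also ask for sets that are nearly as informative as those targeted by CondCP. With the pinball loss $\ell_\alpha(t,s)=q(s-t)_++\alpha(t-s)_+$, let

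$$\operatorname{Exc}(T)=\mathbb E\,\ell_\alpha(T(X),S)-\min_{\beta\in\mathbb R^d}\mathbb E\,\ell_\alpha(\beta^\top\Phi(X),S).$$

A protocol is *$\eta$-efficient* if its output satisfies $\mathbb E\operatorname{Exc}(T)\le\eta$ for all client distributions. We assume $0<\eta\le1/d$.

**Private protocols.** In each round, every client sends a message. It may depend on the client's records and private coins, on public coins, and on all messages from earlier rounds. The *transcript* consists of the public coins and all messages, and it determines the output rule. Transcripts take countably many values, real numbers being rounded with negligible error.

A protocol is *private* if, for any two pooled datasets $\mathcal D,\mathcal D'$ that differ in one record and any set $E$ of transcripts,

$$\mathbb P(E\mid\mathcal D)\le e^\varepsilon\,\mathbb P(E\mid\mathcal D')+\delta .$$

Throughout, $0<\varepsilon<1$ and $0<\delta\le1/n$. We study

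$$\mathsf R_r=\inf\ \sup_{\mathrm P_1,\dots,\mathrm P_K}\mathbb E\operatorname{Err}(T),$$

where the infimum is over private, $\eta$-efficient protocols with $r$ rounds. We abbreviate

$$\lambda=\frac1{\varepsilon m\sqrt K}.$$

The letters $c,C$ denote positive absolute constants.

## 3 Preliminaries

We use three known results.

**Gaussian mechanism.** Suppose that replacing one record changes a vector statistic by at most $s$ in Euclidean norm. Adding independent Gaussian noise of standard deviation $s\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each coordinate is $(\varepsilon,\delta)$-private (Dwork and Roth, 2014).

**Private synthetic data.** Let $\mathcal H$ be a finite class of functions from a finite set $\mathcal U$ to $[-1,1]$. Given $m'$ records, private multiplicative weights is $(\varepsilon,\delta)$-private and outputs a distribution on $\mathcal U$. Its largest error on the empirical means of the functions in $\mathcal H$ has expectation at most

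$$C\left(\frac{\sqrt{\log|\mathcal U|}\,\log(1/\delta)\log(m'|\mathcal H|)}{\varepsilon m'}\right)^{1/2}\tag{1}$$

(Hardt and Rothblum, 2010; Dwork and Roth, 2014, Chapters 4–5).

**Factorization norm.** Let $W$ be the $d\times N$ matrix with columns $\Phi_A$. Its norm $\gamma_2$ is the least number for which $W=W_1W_2$, with all rows of $W_1$ of Euclidean norm at most $\gamma_2$ and all columns of $W_2$ of norm at most $1$. If no point lies in more than $t$ groups, then $1\le\gamma_2\le\sqrt t$. The dual formula is (Lee et al., 2008)

$$\gamma_2=\max_{u,\nu}\big\|D_u^{1/2}WD_\nu^{1/2}\big\|_{\rm tr}.\tag{2}$$

Here $u$ and $\nu$ are probability vectors on $\mathcal G$ and $\mathcal A$, the matrices $D_u,D_\nu$ are the corresponding diagonal matrices, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

## 4 Audited Federated Conformal Prediction (A-FCP)

Each client splits its records into halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. The first halves are used to *design* a short list of efficient rules. The second halves are used to *audit* their coverage. The design may be coarse, because only the audit determines the final coverage error.

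We use the parameters

$$\tau=\frac\eta8,\qquad p=\frac{\eta}{16d^4},\qquad \zeta=\frac{\tau\alpha p}{2d},$$

and let $L$ be the least power of two that is at least $24/\eta$.

### 4.1 Thresholds and Frames

Round the scores up to $\bar S=\lceil LS\rceil/L$. For $\beta\in\mathbb R^d$, let $t_\beta(A)$ be $\lfloor L\beta^\top\Phi_A\rfloor/L$, clipped to $[0,1]$, and let $\mathcal T=\{t_\beta:\beta\in\mathbb R^d\}$. For these thresholds, $S\le t(A)$ is equivalent to $\bar S\le t(A)$. Sauer's lemma gives $|\mathcal T|\le(NL+1)^d$.

The *dithered rule* $T_\beta$ draws $U$ uniformly from $[0,1]$ and uses $t_{\beta+Ue_{\mathcal X}/L}$, where $e_{\mathcal X}$ is the coordinate vector of the group $\mathcal X$. It covers exactly when $\bar S\le\beta^\top\Phi_A+U/L$.

Group indicators can be nearly linearly dependent, so a small coverage error need not admit a small correction. We handle this by changing coordinates. A *frame* is a tuple $F=(A_1,\dots,A_{d_F})$ of atoms with linearly independent membership vectors. Its *core* $\mathcal A_F$ consists of the atoms that can be written as

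$$\Phi_A=\sum_{j=1}^{d_F}c_{F,j}(A)\,\Phi_{A_j}\quad\text{with }\|c_F(A)\|_\infty\le1 .$$

Outside the core, we set $c_F(A)=0$.

**Lemma 4.1 (A well-conditioned core).** *For every distribution $\nu$ on $\mathcal A$, there is a frame $F$ such that*

$$\nu(\mathcal A\setminus\mathcal A_F)\le\eta/8,\qquad \mathbb E_\nu|v^\top c_F(A)|\ge p\|v\|_\infty\quad\text{for all }v\in\mathbb R^{d_F}.$$

*Proof:* See Appendix A.1. The argument combines barycentric spanners (Awerbuch and Kleinberg, 2008) with outlier removal in the style of Dunagan and Vempala (2004).

### 4.2 Private Sketches

Let $\mathcal H$ contain the following functions of $(A,\bar s)$, for all frames $F$, indices $j\le d_F$, thresholds $t\in\mathcal T$ and groups $G$:

$$c_{F,j}(A)\big(\mathbf 1\{\bar s\le t(A)\}-q\big),\qquad \mathbf 1\{A\in\mathcal A_F,\ A\subseteq G\}\big(\mathbf 1\{\bar s\le t(A)\}-q\big),$$

$$\mathbf 1\{A\in\mathcal A_F\}\,\ell_\alpha(t(A),\bar s),\qquad \mathbf 1\{A\in\mathcal A_F\}.$$

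There are at most $(N+1)^d$ frames, so $\log|\mathcal H|=O(d^2\log L)$. We consider two ways to estimate the means $\mathrm Pf$.

**Atom sketch.** For every atom and every dyadic interval of the score grid, each client releases its count through the Gaussian mechanism. This combines the stratification of Wen et al. (2026) with the tree mechanism of Dwork et al. (2010).

**Synthetic sketch.** Each client releases private synthetic data for $\mathcal H$.

In both cases, the server averages over clients and obtains an estimate $\widehat{\mathrm P}f$ that is linear in $f$.

**Lemma 4.2 (Sketch accuracy).** *Suppose that every client sketches one fixed half of its records.*

*(a) With atom sketches, for each $f$ in the convex hull of $\mathcal H$, the error $\widehat{\mathrm P}f-\mathrm Pf$ is centered and sub-Gaussian with parameter $O\big(n^{-1/2}+\lambda\sqrt{N\log(1/\delta)}\log L\big)$.*

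*(b) With synthetic sketches, $\mathbb E\max_{f\in\mathcal H}|\widehat{\mathrm P}f-\mathrm Pf|=O\big(d^2\log(1/\delta)\log L/\sqrt{\varepsilon m}\big)$.*

*Proof:* See Appendix A.2.

### 4.3 Design of the Candidates

From the sketches of the first halves, the server finds a probability distribution $\widetilde{\mathrm P}$ on pairs $(A,\bar s)$ that minimizes $\max_{f\in\mathcal H}|\widetilde{\mathrm P}f-\widehat{\mathrm P}f|$. It applies Lemma 4.1 to the atom marginal of $\widetilde{\mathrm P}$ and obtains a frame $F$.

All rules designed below use the coin rule outside the core. For such a rule,

$$\Psi(T)=\sum_j\Gamma_j(T)\,\Phi_{A_j},\qquad\text{where }\ \Gamma(T)=\mathbb E\big[c_F(A)(\mathbf 1\{\bar S\le T(A)\}-q)\big].\tag{3}$$

Let $\widetilde\Gamma$ denote the same quantity under $\widetilde{\mathrm P}$.

**Pilot.** Among the vectors $\beta$ with $\|\widetilde\Gamma(T_\beta)\|_\infty\le\zeta$, choose one that minimizes, to within $\zeta$, the mean of $\mathbf 1\{A\in\mathcal A_F\}\ell_\alpha(T_\beta(A),\bar S)$ under $\widetilde{\mathrm P}$. If there is none, take $\beta=0$. The pilot $T_0$ equals $T_\beta$ on the core.

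**Corrections.** Choose rules $T'_1,\dots,T'_{2d_F}$, each a mixture of members of $\mathcal T$ on the core, whose values of $\widetilde\Gamma$ are the $2d_F$ vectors $\pm\alpha p\,e_j$.

**Candidates.** Candidate $T_i$ follows $T'_i$ with probability $\tau$ and follows the pilot otherwise.

**Lemma 4.3 (An exactly calibrated mixture).** *The corrections always exist. If*

$$\max_{f\in\mathcal H}|\widetilde{\mathrm P}f-\mathrm Pf|\le\zeta,\tag{4}$$

*then every candidate has $\operatorname{Exc}(T_i)\le\eta/2$, and some mixture of the candidates has $\operatorname{Err}=0$.*

*Proof:* See Appendix A.3.

### 4.4 Audit and Set Construction

The server needs an estimate $\widehat\Psi_i$ of each $\Psi(T_i)$.

**One-round audit.** Each client sends an atom sketch or a synthetic sketch of its second half together with its first sketch. The server evaluates the candidates on these sketches.

**Two-round audit.** The server broadcasts the candidates. Let $\psi_T(A,\bar s)=\mathbb P(\bar s\le T(A))-q$, and let $w_A$ be the column of $W_2$ for atom $A$. Each client applies the Gaussian mechanism to the average, over its second half, of

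$$\big(\psi_{T_0}w_A,\ \tau\psi_{T'_1}w_A,\ \dots,\ \tau\psi_{T'_{2d_F}}w_A\big).\tag{5}$$

Let $(v_0,\dots,v_{2d_F})$ be the average of these messages. The server sets $\widehat\Psi_i=W_1\big((1-\tau)v_0+v_i\big)$. This is a factorization mechanism in the sense of Edmonds et al. (2020).

> **Algorithm 1: A-FCP with tolerance $\xi$**
>
> 1. The clients send private sketches of their first halves.
> 2. The server constructs the candidates $T_1,\dots,T_{2d_F}$.
> 3. The server obtains the estimates $\widehat\Psi_i$ from one of the audits.
> 4. If some probability vector $a$ satisfies $\|\sum_ia_i\widehat\Psi_i\|_\infty\le\xi$, it outputs the mixture of the candidates with weights $a$. Otherwise it outputs the coin rule.

**Trust and privacy.** Each record enters exactly one $(\varepsilon,\delta)$-private mechanism, run by its own client. Hence A-FCP is private, even if the server colludes with all other clients.

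**Computational overhead.** Step 4 is a linear program with $O(d)$ variables and constraints. We do not claim that the design stage runs in time polynomial in $d$.

## 5 Coverage Guarantees and Their Optimality

### 5.1 Coverage Guarantees of A-FCP

For a sufficiently large absolute constant $C$, define the sample-size threshold

$$B=\left(\frac{d\log(1/\delta)}{\alpha\varepsilon\eta}\right)^{C}.$$

**Theorem 5.1 (Group-conditional coverage of A-FCP).** *For all client distributions, A-FCP satisfies $\mathbb E\operatorname{Err}(T)\le2\xi$ with the following tolerances.*

| Audit | Rounds | Tolerance $\xi$ |
|---|---|---|
| Atom sketch | 1 | $C\sqrt{\log(d/\eta)}\,\big(n^{-1/2}+\lambda\sqrt{N\log(1/\delta)}\log(1/\eta)\big)$ |
| Synthetic sketch | 1 | $Cd^2\log(1/\delta)\log(1/\eta)\big/\big(\eta\sqrt{\varepsilon m}\big)$ |
| Statistic (5) | 2 | $C\sqrt{\log(d/\eta)}\,\big(n^{-1/2}+\lambda\gamma_2\sqrt{\log(1/\delta)}\big)$ |

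*It is $\eta$-efficient if $n\ge BN$ and the design uses atom sketches, or if $m\ge B$ and the design uses synthetic sketches.*

*Proof:* See Appendix B.1.

One-sided coverage follows by shifting the level. Suppose that all groups have mass at least $p_0>2\xi/\alpha$. Running A-FCP at miscoverage $\alpha-2\xi/p_0$ then gives coverage at least $1-\alpha$ on every group, on average over the calibration data.

### 5.2 Lower Bounds

Let $H^2(\Pi,\Pi')=\sum_o(\sqrt{\Pi(o)}-\sqrt{\Pi'(o)})^2$ be the squared Hellinger distance. It is jointly convex, $H$ is a metric, and the total variation distance satisfies $\mathrm{TV}\le H$.

The next lemma concerns a perturbation that lies in one of many unrelated directions. If no client has enough data to recognize the direction, then its privacy budget is spread over all of them.

**Lemma 5.1 (Information about a hidden perturbation).** *Let $\mathrm Q$ and $\mathrm Q_b=(1+h_b)\mathrm Q$ be record distributions, where $b$ is a random index. Take norms and inner products under $\mathrm Q$. Suppose that, for all $b$,*

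$$\|h_b\|_\infty\le\frac1d,\qquad\|h_b\|_2^2\le\kappa^2\le\frac1{md^2},\qquad\|h_b\|_1\le\mu .$$

*Suppose also that, for some $1\le J\le2^d$, we have $\mathbb E_b\langle f,h_b\rangle^2\le\mu^2/J$ whenever $\|f\|_\infty\le1$.*

*Consider a private protocol with any number of rounds. Let $\Pi$ and $\Pi_b$ be its transcript laws when the clients in a set $I$ sample from $\mathrm Q$ and from $\mathrm Q_b$, respectively. The other clients have fixed distributions that do not depend on $b$. Then*

$$\mathbb E_bH^2(\Pi,\Pi_b)\le128\,\frac{\mu^2}{\lambda^2J}+64\,Km^2\delta\kappa^2 .$$

*Proof:* See Appendix B.2.

**Theorem 5.2 (One round pays for every atom).** *Let $K\ge2/\alpha$ and $\eta\le\alpha/(10^4d)$. For every group family,*

$$\mathsf R_1\ge c\alpha\min\left\{\lambda\sqrt N,\ \frac1{d^2\sqrt m}\right\}.$$

*Suppose further that $Km^2(\varepsilon^2/N+d\delta)\le10^{-8}\alpha^2$. If a private, $\eta$-efficient one-round protocol always has expected marginal coverage at least $1-\alpha$, then on some instance its expected marginal coverage is at least $1-\alpha+c\alpha/(d^2\sqrt m)$.*

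*Proof:* See Appendix B.3.

In the hard instance, most clients determine where an efficient threshold must lie. The others carry a small oscillation in their score density at that location, which changes the coverage. The oscillation can be measured once the threshold is known, but in one round it is learned too late. This use of a key that arrives too late goes back to the masked parities of Kasiviswanathan et al. (2011). Our construction makes the contributions of any two atoms exactly uncorrelated, which gives the factor $\sqrt N$ for every family.

**Theorem 5.3 (Any number of rounds).** *Let $K\ge2/\alpha$ and $\eta\le\alpha/(10^4d^3)$. For every group family and every $r$, we have $\mathsf R_r\ge c\alpha/\sqrt n$. If $n\ge d^7/\varepsilon^2$, then also*

$$\mathsf R_r\ge c\alpha\,\frac{\lambda\gamma_2}{1+\ln d}.$$

*Proof:* See Appendix B.4.

### 5.3 The Minimax Coverage Error

We write $\approx$ for equality up to factors that depend only on $\alpha$ and powers of $\log(d/(\eta\delta))$. No power of $d$ is hidden.

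**Theorem 5.4 (Minimax rates).** *Let $K\ge2/\alpha$ and $\eta\le\alpha/(10^4d^3)$. The following hold for every group family.*

*(i) If $n\ge BN$, then*

$$\mathsf R_1\approx\frac1{\sqrt n}+\frac{\sqrt N}{\varepsilon m\sqrt K}.$$

*(ii) If $n\le BN$ and $m\ge B$, then*

$$\frac1{B\sqrt m}\le\mathsf R_1\le\frac B{\sqrt m}.$$

*(iii) If $n\ge BN$ or $m\ge B$, then for every $r\ge2$,*

$$\mathsf R_r\approx\frac1{\sqrt n}+\frac{\gamma_2}{\varepsilon m\sqrt K}.$$

*Proof.* The upper bounds are the three rows of Theorem 5.1. Note that $\lambda\sqrt N=\sqrt{N/n}/(\varepsilon\sqrt m)$. In case (i), this is the smaller term in Theorem 5.2, and Theorem 5.3 supplies the term $n^{-1/2}$. In case (ii), both terms in Theorem 5.2 are at least $1/\sqrt{Bm}$, and $c\alpha\ge B^{-1/2}$. In case (iii), we have $n\ge B\ge d^7/\varepsilon^2$, so Theorem 5.3 applies. ∎

## 6 Examples

Table 1 compares the two parameters for common families. The bound for intervals follows by splitting each interval into $O(\log d)$ dyadic blocks of consecutive cells. The other bounds follow from $\gamma_2\le\sqrt t$.

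*Table 1: The privacy cost is $\sqrt N$ with one round and $\gamma_2$ with two. Each family includes $\mathcal X$.*

| Group family | $N$ | $\gamma_2$ |
|---|---|---|
| One partition | $d-1$ | $\le\sqrt2$ |
| Intervals on a line | $\le2d$ | $O(\log d)$ |
| $t$ fully crossed partitions with $k$ classes each | $k^t$ | $\le\sqrt{t+1}$ |
| $d-1$ unconstrained binary attributes | $2^{d-1}$ | $\le\sqrt d$ |

**When privacy is free.** With many clients, a one-round protocol attains the non-private rate $n^{-1/2}$ if and only if each client holds about $N/\varepsilon^2$ records or more. With two rounds, the requirement is $\gamma_2^2/\varepsilon^2$ records. Both statements are up to logarithmic factors.

**Logarithmically many groups.** Take $\lceil\log_2n\rceil$ binary attributes, constant $\varepsilon$, $\delta=n^{-2}$ and $\eta=\alpha/(10^4d^3)$. Then $N\ge n$, and $B$ is polylogarithmic in $n$. For $m\ge B$, the optimal error is $m^{-1/2}$ with one round and $(Km)^{-1/2}$ with two, up to polylogarithmic factors. The entire statistical benefit of having $K$ clients comes from the second round.

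## 7 Conclusion

We have determined the minimax error of private federated calibration on overlapping groups. Two parameters of the family govern it: the number of atoms with one round, and the factorization norm with two or more. The atom stratification of GC-FCP is therefore optimal among one-shot private methods, while a single broadcast removes the dependence on atoms.

The results are information-theoretic. The threshold $B$ is a polynomial of large degree, and the optimal rules output an empty or full set with small probability. We have treated equal client sizes and weights. Polynomial-time design, the exact dependence on $d$ and $\varepsilon$ in Theorem 5.4(ii), and the regime in which both $m<B$ and $n<BN$ are not resolved here.

---

# Supplementary Material

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

We maintain a set $\mathcal B$ of atoms, initially $\mathcal A$. Among the bases of $\operatorname{span}\{\Phi_A:A\in\mathcal B\}$ drawn from $\mathcal B$, let $F$ be one whose parallelepiped has the largest volume. Cramer's rule gives $\mathcal B\subseteq\mathcal A_F$.

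If $F$ satisfies the second inequality of the lemma, stop. Otherwise, choose $v$ with $\|v\|_\infty=1$ and $\mathbb E_\nu|v^\top c_F|<p$. Delete from $\mathcal B$ the atoms with $|v^\top c_F(A)|>1/(2d)$, and repeat. By Markov's inequality, each deletion removes mass at most $2dp$.

We claim that each deletion lowers the rank or at least halves the largest volume. Suppose that the rank is unchanged. Let $Z$ be the matrix whose rows are the vectors $c_F(A')$, for $A'$ in the new frame. The ratio of the new volume to the old one is $|\det Z|$.

Choose $j$ with $|v_j|=1$. Replacing column $j$ of $Z$ by $Zv$ preserves $|\det Z|$. Expanding along that column gives

$$|\det Z|\le\sum_i|(Zv)_i|\,|\det Z^{(i)}|,$$

where $Z^{(i)}$ is $Z$ with row $i$ replaced by $e_j=c_F(A_j)$. All rows of $Z^{(i)}$ come from atoms of the old set $\mathcal B$, so $|\det Z^{(i)}|\le1$ by the maximality of $F$. Since $|(Zv)_i|\le1/(2d)$, we get $|\det Z|\le1/2$, as claimed.

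The squared volume of a frame is a positive integer, and it is at most $d^d$ by Hadamard's inequality. Hence there are at most $1+\frac d2\log_2d\le d^2$ deletions at each rank, and at most $d^3$ in total. The deleted mass is at most $2d^4p=\eta/8<1$. In particular, $\mathcal B$ never becomes empty, and the final frame has both properties. ∎

### A.2 Proof of Lemma 4.2

Each half has at least $m/3$ records. By Hoeffding's lemma, the pooled empirical mean of a function bounded by $1$ deviates from $\mathrm Pf$ by a centered sub-Gaussian variable with parameter $O(n^{-1/2})$.

(a) A record enters $1+\log_2L$ counts. The noise in each count therefore has standard deviation $O(\sqrt{\log L\log(1/\delta)}/\varepsilon)$. Each prefix of the grid is a union of $O(\log L)$ dyadic intervals. After normalizing and averaging over clients, the estimated mass of a prefix within one atom has Gaussian noise of standard deviation $O(\lambda\sqrt{\log(1/\delta)}\log L)$.

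For each $A$, the function $f(A,\cdot)$ is bounded by $1$ and has total variation at most $1$. It is therefore a linear combination of prefix indicators whose coefficients have absolute sum at most $2$. The noise is independent across atoms, so summing over them multiplies the standard deviation by at most $\sqrt N$.

(b) Apply (1) with $|\mathcal U|=NL\le2^dL$ and $\log m\le\log(1/\delta)$, and average over clients. Then add the sampling error, whose maximum over $\mathcal H$ has expectation $O(\sqrt{\log|\mathcal H|/n})$. ∎

### A.3 Proof of Lemma 4.3

**Step 1: Corrections.** Fix $v\in\mathbb R^{d_F}$. On the core, $v^\top c_F(A)$ is a linear function of $\Phi_A$. A large multiple of this function gives a threshold $t\in\mathcal T$ that, on the core, equals $1$ where $v^\top c_F>0$ and $0$ elsewhere. Since $q\ge\alpha$,

$$v^\top\widetilde\Gamma(t)=\mathbb E_{\widetilde{\mathrm P}}\big[\alpha(v^\top c_F)_++q(-v^\top c_F)_+\big]\ge\alpha p\|v\|_\infty .$$

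By the separating hyperplane theorem, the convex hull of $\{\widetilde\Gamma(t):t\in\mathcal T\}$ contains every vector $\pm\alpha pe_j$.

**Step 2: Pilot.** Assume (4) from now on. It extends to averages over the dither and over mixtures. Consider

$$\mathcal L(\beta)=\mathbb E\big[\mathbf 1\{A\in\mathcal A_F\}\,\ell_\alpha(\beta^\top\Phi_A+U/L,\bar S)\big].$$

This function is convex and differentiable. It is coercive on the span of the core atoms of positive mass, and constant along the orthogonal complement. Hence it has a minimizer $\beta^*$. Its gradient is $\sum_j\Gamma_j(T_\beta)\Phi_{A_j}$, so linear independence gives $\Gamma(T_{\beta^*})=0$. By (4), $\beta^*$ is feasible in the definition of the pilot, and

$$\|\Gamma(T_0)\|_\infty\le2\zeta.\tag{6}$$

Let $\mathrm{OPT}$ be the minimum in the definition of $\operatorname{Exc}$. The pinball loss is a nonnegative, $1$-Lipschitz function of $t-s$, so $\mathcal L(\beta^*)\le\mathrm{OPT}+1/L$. Rounding the threshold costs at most $1/L$, and clipping it does not increase the loss. Passing from $\beta^*$ to the pilot costs at most $3\zeta$, by (4) and the choice of the pilot. Replacing $\bar S$ by $S$ costs at most $1/L$. Thus

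$$\mathbb E\big[\mathbf 1\{A\in\mathcal A_F\}\,\ell_\alpha(T_0(A),S)\big]\le\mathrm{OPT}+3\zeta+3/L .$$

**Step 3: Efficiency.** All losses are at most $1$, and the complement of the core has $\mathrm P$-mass at most $\eta/8+\zeta$. Hence

$$\operatorname{Exc}(T_i)\le\eta/8+\tau+4\zeta+3/L\le\eta/2 .$$

**Step 4: Coverage.** By (4) and (6), each $\Gamma(T_i)$ is within $2\zeta$, in the maximum norm, of the corresponding vector $\pm\tau\alpha pe_j$. For every $v$, it follows that

$$\max_iv^\top\Gamma(T_i)\ge\tau\alpha p\|v\|_\infty-2\zeta\|v\|_1\ge0,$$

because $\tau\alpha p=2d\zeta$. So $0$ lies in the convex hull of the vectors $\Gamma(T_i)$. By (3), the corresponding mixture has $\Psi=0$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $\Delta=\max_i\|\widehat\Psi_i-\Psi(T_i)\|_\infty$. The candidates are independent of the second halves and of the audit noise. We claim that, conditionally on the candidates,

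$$\mathbb E\Delta\le\xi,\qquad\mathbb P(\Delta>\xi)\le\eta/4.\tag{7}$$

Each of the at most $2d^2$ coordinates $\Psi_G(T_i)$ is the mean of a function in the convex hull of $\mathcal H$. For atom sketches, (7) follows from Lemma 4.2(a) and the sub-Gaussian maximal inequality. For synthetic sketches, it follows from Lemma 4.2(b) and Markov's inequality.

For the two-round audit, the vector (5) has squared norm at most $1+2d\tau^2\le2$. Its local average therefore has sensitivity $O(1/m)$. The rows of $W_1$ have norm at most $\gamma_2$, so each coordinate of $\widehat\Psi_i$ has Gaussian noise of standard deviation $O(\lambda\gamma_2\sqrt{\log(1/\delta)})$. Since $W_1w_A=\Phi_A$, its noiseless part is an unbiased average of at least $n/3$ independent variables in $[-1,1]$. The maximal inequality again gives (7).

An accepted mixture has error at most $\xi+\Delta$, and the coin rule has error $0$. Hence $\mathbb E\operatorname{Err}(T)\le2\xi$.

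For efficiency, note that $\lambda\sqrt N\le\sqrt{N/n}/\varepsilon$. Under either sample-size condition, Lemma 4.2 and the choice of $B$ give $\mathbb E\max_{\mathcal H}|\widehat{\mathrm P}f-\mathrm Pf|\le\eta\zeta/8$ for the design sketch. Passing to $\widetilde{\mathrm P}$ at most doubles this error, so (4) fails with probability at most $\eta/4$.

If (4) holds and $\Delta\le\xi$, the mixture from Lemma 4.3 passes the test in Algorithm 1. The output is then a mixture of candidates, and has $\operatorname{Exc}\le\eta/2$. The remaining event has probability at most $\eta/2$, and $\operatorname{Exc}\le1$ always. ∎

### B.2 Proof of Lemma 5.1

**Step 1: Reduction to one client.** This step is due to Jayram (2009); see also Braverman et al. (2016). We include the proof.

Fix $b$. For $E\subseteq I$, let $\Pi^E$ be the transcript law when the clients in $E$ use $\mathrm Q_b$ and those in $I\setminus E$ use $\mathrm Q$. The probability of a transcript is a product of a public-coin factor and one factor per client. Each client's factor depends only on the transcript and on that client's distribution. For disjoint $E,E'$, we therefore have $\Pi^E\Pi^{E'}=\Pi^{E\cup E'}\Pi^\emptyset$ pointwise, and so

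$$H(\Pi^E,\Pi^{E'})=H(\Pi^{E\cup E'},\Pi^\emptyset).$$

Since $H$ is a Euclidean distance, any $t$ disjoint sets satisfy

$$\sum_{i<j}H^2(\Pi^{E_i},\Pi^{E_j})\le t\sum_iH^2(\Pi^{E_i},\Pi^\emptyset).$$

For even $t$, a random perfect matching contains each pair with probability $1/(t-1)$. We can thus merge the sets in pairs while multiplying $\sum_iH^2(\Pi^{E_i},\Pi^\emptyset)$ by at most $t/(t-1)$. Start from the singletons, padded with empty sets to a power of two. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, we obtain

$$H^2(\Pi,\Pi_b)\le4\sum_{k\in I}H^2(\Pi^\emptyset,\Pi^{\{k\}}).\tag{8}$$

**Step 2: Reduction to one record.** Fix $k\in I$. Let $\Pi^{(i)}$ be the law obtained from $\Pi^\emptyset$ by switching the first $i$ records of client $k$ to $\mathrm Q_b$. The triangle inequality gives

$$H^2(\Pi^\emptyset,\Pi^{\{k\}})\le m\sum_{i=1}^mH^2(\Pi^{(i-1)},\Pi^{(i)}).\tag{9}$$

Fix $i$ and the other records $z_{-i}$ of client $k$. Let $\mathsf C(o\mid z)$ be the probability of transcript $o$ when record $i$ equals $z$, averaged over the other clients' data. This channel does not depend on $b$. Put

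$$\bar{\mathsf C}(o)=\int\mathsf C(o\mid z)\,d\mathrm Q(z),\qquad f_o(z)=\frac{\mathsf C(o\mid z)}{\bar{\mathsf C}(o)},$$

ignoring transcripts with $\bar{\mathsf C}(o)=0$. Write $\mathbb E_o$ for expectation under $\bar{\mathsf C}$.

Switching record $i$ multiplies $\bar{\mathsf C}(o)$ by $1+\langle f_o,h_b\rangle$. Since $(\sqrt{1+x}-1)^2\le x^2$, the conditional squared Hellinger distance is at most $\mathbb E_o\langle f_o,h_b\rangle^2$.

**Step 3: Privacy.** We separate the pure part of the channel, in the spirit of Bun et al. (2018). Let $g_o$ be $f_o$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, so that $|g_o-1|\le2\varepsilon$.

The privacy inequality holds in both directions between $\mathsf C(\cdot\mid z)$ and $\bar{\mathsf C}$. Hence $\mathbb E_o|f_o(z)-g_o(z)|\le2\delta$ for every $z$. Also $\|f_o-g_o\|_1\le1+e\le4$. By Cauchy–Schwarz,

$$\mathbb E_o\langle f_o-g_o,h_b\rangle^2\le4\,\mathbb E_o\int|f_o-g_o|\,h_b^2\,d\mathrm Q\le8\delta\kappa^2 .$$

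Define

$$\Xi(b,z_{-i})=\frac{\mathbb E_o\langle g_o-1,h_b\rangle^2}{(2\varepsilon\mu)^2}.$$

The hypotheses give $0\le\Xi\le1$, and $\mathbb E_b\Xi\le1/J$ for each fixed $z_{-i}$. Since $\langle1,h_b\rangle=0$, the conditional squared Hellinger distance is at most

$$8\varepsilon^2\mu^2\,\Xi+16\delta\kappa^2.\tag{10}$$

**Step 4: Change of measure.** By joint convexity, it remains to average (10) over $b$ and $z_{-i}$. The law of $z_{-i}$ depends on $b$, and has density $\Lambda=\prod_{j<i}(1+h_b(z_j))$ with respect to $\mathrm Q^{m-1}$.

For $|x|\le1/d$, we have $(1+x)^d\le1+dx+d^2x^2$. Thus $\mathbb E\Lambda^d\le(1+d^2\kappa^2)^m\le e$ under $\mathrm Q^{m-1}$. Apply Hölder's inequality with $b$ and $z_{-i}\sim\mathrm Q^{m-1}$ independent, and use $\Xi\le1$:

$$\mathbb E[\Lambda\Xi]\le e^{1/d}(\mathbb E\,\Xi)^{1-1/d}\le\frac{(eJ)^{1/d}}J\le\frac4J .$$

Therefore $\mathbb E_bH^2(\Pi^{(i-1)},\Pi^{(i)})\le32\varepsilon^2\mu^2/J+16\delta\kappa^2$. Equations (8) and (9) multiply this by at most $4Km^2$, which proves the lemma. ∎

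### B.3 Proof of Theorem 5.2

Both lower bounds fix a set $I$ of $\lfloor\alpha K/2\rfloor$ clients. Its weight $\rho=|I|/K$ lies in $[\alpha/4,\alpha/2]$. We call the other clients *anchors*, and we set $c_0=10^{-4}$.

**Claim 1.** *Suppose that all clients have the same atom distribution, and that the anchors have $S=\theta(A)$, where $\theta(A)\in(0,1)$ is linear in $\Phi_A$. Then every rule satisfies $\operatorname{Exc}(T)\ge\frac\alpha2\,\mathbb E|T(A)-\theta(A)|$.*

*Proof.* Given $A$, the pinball risk of a threshold $t$ has slope $\mathbb P(S\le t\mid A)-q$. To the right of $\theta(A)$, this is at least $\alpha-\rho\ge\alpha/2$. To the left, it is at most $\rho-q\le-\alpha/2$. Finally, $\theta$ belongs to the comparison class. ∎

**Step 1: A localized oscillation.** Let $M=8d$ and

$$V(x)=\cos(4\pi Mx)\left(\frac{\sin\pi Mx}{M\sin\pi x}\right)^2 .$$

The second factor is the Fejér kernel divided by $M$. Hence $V$ is a combination of the functions $e^{2\pi\mathrm ijx}$ with $M<|j|<3M$, and

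$$V(0)=\|V\|_\infty=1,\qquad\int_0^1|V|\le\frac1M,\qquad|V(x)|\le\frac2{M^2}\ \text{ for }|x|\in[\tfrac14,\tfrac34].$$

Bernstein's inequality for trigonometric polynomials, in $L^\infty$ and in $L^1$, gives

$$\|V'\|_\infty\le6\pi M\le151d,\qquad\int_0^1|V'|\le6\pi\le19.\tag{11}$$

**Step 2: A random threshold.** Draw $(b_G)_{G\in\mathcal G}$ independently with density proportional to $(\sin(\pi Mx/2)/x)^4$. Its characteristic function is supported on $[-2\pi M,2\pi M]$. Therefore

$$\mathbb E\,V'(x-b_G)=0\quad\text{for every }x.\tag{12}$$

We have $\int_0^\infty u^{-3}\sin^4u\,du\le1$ and $\int_0^\infty u^{-4}\sin^4u\,du=\pi/3$, so $\mathbb E|b_G|\le1/M$. By Markov's inequality, the event $\|b\|_1\le1/4$ has probability at least $1/2$. We condition on this event. The threshold $\theta_b(A)=\frac12+b^\top\Phi_A$ then lies in $[\frac14,\frac34]$. It is linear in $\Phi_A$ because $\mathcal X\in\mathcal G$.

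**Step 3: Two instances.** Every client draws $A$ uniformly from $\mathcal A$, and the anchors have $S=\theta_b(A)$. In instance $0$, the clients in $I$ draw $S$ uniformly from $(0,1]$; call this record distribution $\mathrm Q$. In instance $1$, they use $(1+h_b)\mathrm Q$, where

$$h_b(A,s)=\sigma V'(s-\theta_b(A)),\qquad\sigma=c_0\min\left\{\lambda\sqrt N,\ \frac1{d^2\sqrt m}\right\}.$$

By periodicity, $h_b(A,\cdot)$ integrates to zero. By (11), the norm conditions of Lemma 5.1 hold with $\mu=30\sigma$ and $\kappa^2=3000d\sigma^2$.

For $\|f\|_\infty\le1$, write

$$\langle f,h_b\rangle=\frac\sigma N\sum_Au_A(b),\qquad u_A(b)=\int_0^1f(A,s)\,V'(s-\theta_b(A))\,ds .$$

Then $|u_A|\le19$. If $A\ne A'$, some group $G$ contains exactly one of them, say $A$. The function $u_{A'}$ does not depend on $b_G$, while $u_A$ averages to zero over $b_G$ by (12). So $\mathbb E[u_Au_{A'}]=0$ before conditioning. Conditioning at most doubles a second moment, and hence

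$$\mathbb E_b\langle f,h_b\rangle^2\le\frac{2(19\sigma)^2}N\le\frac{\mu^2}N .$$

**Step 4: Indistinguishability.** In a one-round protocol, the messages are independent given the public coins. For fixed $b$, the anchors' messages have the same law in both instances. The Hellinger distance between the two transcript laws therefore does not depend on the anchors' distribution. We may replace that distribution by a fixed one and apply Lemma 5.1 with $J=N$. For some $b$, which we now fix, the two transcript laws satisfy

$$\mathrm{TV}^2\le2\cdot10^5\,\sigma^2Km^2\Big(\frac{\varepsilon^2}N+d\delta\Big)\le\frac1{100}.\tag{13}$$

The last inequality uses the definition of $\sigma$ and $Km\delta\le1$.

**Step 5: Coverage.** Let $\operatorname{cov}_i(T)$ and $\operatorname{Err}_i(T)$ be the marginal coverage and the error of $T$ in instance $i$. Let $\mathbb P_i$ and $\mathbb E_i$ refer to the protocol's output in that instance. Put $D(T)=151d\,\mathbb E|T(A)-\theta_b(A)|$. By Step 1,

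$$\operatorname{cov}_1(T)-\operatorname{cov}_0(T)=\rho\sigma\,\mathbb E\big[V(T(A)-\theta_b(A))-V(-\theta_b(A))\big]\ge\rho\sigma\big(0.99-D(T)\big).\tag{14}$$

Claim 1 and efficiency give $\mathbb E_0D(T)\le302d\eta/\alpha\le0.04$. So $D(T)\le0.4$ with $\mathbb P_0$-probability at least $0.9$. On that event, $\operatorname{Err}_0(T)+\operatorname{Err}_1(T)\ge\rho\sigma/2$. Together with (13), this gives

$$\mathbb P_0\big(\operatorname{Err}_0\ge\rho\sigma/4\big)+\mathbb P_1\big(\operatorname{Err}_1\ge\rho\sigma/4\big)\ge0.8 .$$

One of the instances therefore has expected error at least $\rho\sigma/10\ge\alpha\sigma/40$. This proves the first assertion.

Under the additional hypothesis, $\sigma=c_0/(d^2\sqrt m)$, and the first inequality in (13) gives $\mathrm{TV}\le0.2\rho\sigma$. By (14),

$$\mathbb E_1\operatorname{cov}_1\ge\mathbb E_0\operatorname{cov}_1-\mathrm{TV}\ge\mathbb E_0\operatorname{cov}_0+0.75\rho\sigma\ge1-\alpha+0.75\rho\sigma .$$

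This proves the second assertion. ∎

### B.4 Proof of Theorem 5.3

We show that an efficient, calibrated rule reveals a vector of group counts. We then use (2), following Edmonds et al. (2020), together with Assouad's method, used for local privacy by Duchi et al. (2018). Lemma 5.1 handles multiple records and unrestricted interaction.

**Step 1: From rules to counts.** All clients draw atoms from a fixed distribution $\nu$, and the anchors have $S=1/2$. For a function $\varphi:\mathcal A\to[-\frac12,\frac12]$, the clients in $I$ have $S=1/4$ with probability $(1+\varphi(A))/2$, and $S=3/4$ otherwise.

Let $\Psi^\varphi$ denote $\Psi$ in this instance, and put $w_T(A)=\mathbb P(\frac14\le T(A)<\frac34)$. Then

$$\Psi^\varphi(T)=\Psi^0(T)+\frac\rho2\,\mathbb E_\nu[\Phi_A\,\varphi(A)\,w_T(A)].$$

The vector $\widehat{\mathbf y}=-\frac2\rho\Psi^0(T)$ can be computed from the transcript without knowing $\varphi$. It estimates $\mathbf y=\mathbb E_\nu[\Phi_A\varphi(A)]$.

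By Claim 1 and Markov's inequality, $\mathbb E_\nu(1-w_T)\le8\operatorname{Exc}(T)/\alpha$. The Cauchy–Schwarz and Jensen inequalities now give

$$\mathbb E\|\widehat{\mathbf y}-\mathbf y\|_\infty\le\frac2\rho\,\mathbb E\operatorname{Err}(T)+\|\varphi\|_{L^2(\nu)}\sqrt{8\eta/\alpha}.\tag{15}$$

**Step 2: The sampling term.** Take $\varphi\equiv\pm a$ with $a=1/(8\sqrt n)$. The two laws of a record have squared Hellinger distance at most $2a^2$. The two laws of the pooled data thus have total variation distance at most $\sqrt{2n}\,a\le1/2$.

Since $\mathbf y_{\mathcal X}=\pm a$, the left side of (15) is at least $a/4$ for one of the signs. The last term of (15) is at most $a/8$. Hence $\mathbb E\operatorname{Err}(T)\ge\rho a/16$ for that sign, which proves the first assertion.

**Step 3: Hard directions.** Let $u,\nu$ attain the maximum in (2). Let $s_1\ge s_2\ge\cdots$ be the singular values of $D_u^{1/2}WD_\nu^{1/2}$, with orthonormal left singular vectors $l_j$. Their sum is $\gamma_2\ge1$, so some $J\le d$ satisfies

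$$Js_J\ge\frac{\gamma_2}{1+\ln d},\qquad\text{and hence}\quad s_J^2\ge\frac1{2d^3}.\tag{16}$$

For $j\le J$, define $\varphi_j(A)=l_j^\top D_u^{1/2}\Phi_A/s_j$. These functions are orthonormal in $L^2(\nu)$, and

$$D_u^{1/2}\,\mathbb E_\nu[\Phi_A\varphi_j(A)]=s_jl_j.\tag{17}$$

For $\omega\in\{-1,1\}^J$, let $\varphi^\omega=a\sum_j\omega_j\varphi_j$, now with $a=c_0\lambda\sqrt J$. The condition $n\ge d^7/\varepsilon^2$ gives $a\le c_0/(d^3\sqrt m)$. Since $\|D_u^{1/2}\Phi_A\|_2\le1$, we have $|\varphi_j|\le1/s_J$ and $|\varphi^\omega|\le a\sqrt J/s_J\le1/2$.

**Step 4: Indistinguishability.** Fix $\omega$, and let $\mathrm Q$ be the record distribution of the clients in $I$. Flipping $\omega_j$ changes it to $(1+h_j)\mathrm Q$, where

$$h_j(A,\tfrac14)=-\frac{2a\omega_j\varphi_j(A)}{1+\varphi^\omega(A)},\qquad h_j(A,\tfrac34)=\frac{2a\omega_j\varphi_j(A)}{1-\varphi^\omega(A)}.$$

Thus $\|h_j\|_\infty\le4a/s_J\le1/d$, $\|h_j\|_2^2\le8a^2\le1/(md^2)$ and $\|h_j\|_1\le2a$. For $\|f\|_\infty\le1$,

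$$\langle f,h_j\rangle=2a\omega_j\,\mathbb E_\nu\Big[\varphi_j(A)\,\frac{f(A,\frac34)-f(A,\frac14)}2\Big].$$

By Bessel's inequality, the average of its square over $j\le J$ is at most $4a^2/J$.

The anchors do not depend on $j$, so Lemma 5.1 applies with $b=j$ uniform, $\mu=2a$ and $\kappa^2=8a^2$. The average squared Hellinger distance between the transcript laws before and after a flip is at most $1024c_0^2$. In particular, their average total variation distance is at most $1/2$.

**Step 5: Conclusion.** Draw $\omega$ uniformly, and estimate $\omega_j$ by the sign of $l_j^\top D_u^{1/2}\widehat{\mathbf y}$. By Step 4, the number $Z$ of incorrect signs has $\mathbb EZ\ge J/4$. By (17),

$$\|\widehat{\mathbf y}-\mathbf y\|_\infty\ge\big\|D_u^{1/2}(\widehat{\mathbf y}-\mathbf y)\big\|_2\ge as_J\sqrt Z\ge\frac{as_JZ}{\sqrt J}.$$

Averaged over $\omega$, the left side of (15) is therefore at least $as_J\sqrt J/4$. The last term of (15) equals $a\sqrt J\sqrt{8\eta/\alpha}$. This is at most $as_J\sqrt J/8$, by (16) and the bound on $\eta$. For some $\omega$, we conclude that

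$$\mathbb E\operatorname{Err}(T)\ge\frac{\rho\,as_J\sqrt J}{16}=\frac{c_0\rho\,\lambda Js_J}{16}\ge\frac{c_0\alpha}{64}\cdot\frac{\lambda\gamma_2}{1+\ln d}.\qquad∎$$
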